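# Learning Word Order from Bags of Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a Markov chain from documents whose order has been erased, so that only word counts remain. The problem was posed in 2008 for bigram language models and for network inference, and was attacked with EM methods that carry no recovery guarantee. We show that almost every chain can be recovered in polynomial time, up to the unavoidable reversal of time. Our estimator adapts a debiasing technique from learning with label proportions. Centered word counts reveal how much the expected duration of a tour through three words depends on its direction, and a combinatorial algorithm then finds the directions. When documents end with a stop token, no condition on their length is needed. When they have a large fixed length $k$, order $k$ bags are necessary and sufficient. For weakly dependent chains we also characterize the exceptions, and show that they require at least order $k^2$ bags.

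## 1. Introduction

A Markov chain is normally learned by counting transitions in observed sequences. In some applications the sequences arrive as *bags*, which record how often each state occurred and nothing about the order. A search index may store only the word counts of each document. A network monitor may see which nodes carried a message without being able to order them. A bag shows no transitions, and one may doubt that it says anything about their direction.

Rabbat et al. (2008) and Zhu et al. (2008) asked whether the chain can nevertheless be learned from many bags. Their experiments suggested that it can, and Zhu et al. pointed out the resulting privacy risk for index files. To our knowledge, three basic questions have remained open. Do the bags determine the chain? Can it be found efficiently? How does the number of bags needed grow with document length?

We answer these questions using the idea behind EasyLLP (Busa-Fekete et al., 2023), a method for learning from the label proportion $\alpha$ of a bag of $k$ examples. The examples unrelated to a given one contribute a known amount to $\alpha$ in expectation, and this amount can be subtracted. The corrected estimator depends on the centered count $k(\alpha-\mathbb E\alpha)$, whose size is $\sqrt k$ rather than $k$. In a long document, too, most words are nearly independent of a given word, and centering removes their contribution.

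Two new difficulties arise. What survives centering mixes transitions at all lags, and it is blind to the direction of time. We handle the first through hitting times and the second through modular decomposition.

**Main contributions.**

1. We give a debiasing identity that expresses the commute times and squared tour asymmetries of any chain through three moments of its bags (Section 3).
2. We give a polynomial-time algorithm that always finds consistent signs for the asymmetries. For almost every chain the signs are unique up to reversal (Section 4).
3. We obtain an efficient learner. It needs polynomially many bags when documents end with a stop token, and $O(k)$ bags when they have a large fixed length $k$ (Section 5).
4. We prove that $\Omega(k)$ bags are necessary. Near the uniform chain, every chain whose signs are not unique needs $\Omega(k^2)$ bags (Section 6).
5. We show that almost every stationary chain is identifiable at every fixed length $k\ge3$ (Section 7).

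**Related work.** Rabbat et al. (2008) and Zhu et al. (2008) treat the order as missing data and run EM with a sampled E-step. This does not guarantee convergence to the true chain. Gripon and Rabbat (2013) recover an undirected graph from unordered paths on three vertices, but do not estimate transition probabilities.

Other forms of missing order lead to different problems. Huang and Schneider (2013) observe independent runs at unknown times, and rely on variation in the initial distribution. Bernstein and Sheldon (2016) aggregate over individuals and keep the time order. DeGroot and Goel (1980) and Chen et al. (2026) hide the matching between independent inputs and their labels. Our bound for reversible chains parallels their finding that a shuffled bag is worth about one example.

Finding magnitudes first and signs second is a familiar strategy for recovering a matrix from principal minors, as in the learning of determinantal processes (Urschel et al., 2017). Loewy (1986) and Chatterjee et al. (2025) describe the ambiguity left by all principal minors. We use only noisy information about triples. Our sign problem is a weighted relative of transitive orientation (Gallai, 1967) and of recovering a tournament from its cyclic triples (Boussaïri et al., 2004), and we borrow the use of modules from those works. The moment computation is a form of Kac's formula (Fitzsimmons and Pitman, 1999).

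## 2. Setup and Notation

Let $P$ be an irreducible transition matrix on a vocabulary $V$ of $n\ge3$ words, with stationary distribution $\pi$. A document is a run $X_1,X_2,\dots$ of the chain, generated in one of two ways.

- **Stop token.** The run starts at a designated word and ends just before returning to it. This is the usual bigram model with a boundary symbol. Here $k$ denotes the mean length.
- **Fixed length.** The run has $k$ words, and $X_1$ has an arbitrary unknown distribution $\mu$.

The *bag* of a document is its vector of word counts $N=(N_x)_{x\in V}$. The learner receives $m$ independent bags.

The reversed chain $P^*(x,y)=\pi_yP(y,x)/\pi_x$ produces the same bags in the first model, and also in the second when $\mu=\pi$. We therefore measure error by
$$d(\widehat P,P)=\min\{\|\widehat P-P\|,\ \|\widehat P-P^*\|\},$$
where $\|\cdot\|$ is the largest $\ell_1$ norm of a row. We write $\|\cdot\|_\infty$ for the largest absolute entry, and $C$ for absolute constants that may change between occurrences.

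Let $H(x,y)$ be the expected time to reach $y$ from $x$, with $H(x,x)=0$. Let $\tau$ be an integer bounding all commute times $H(x,y)+H(y,x)$. In the fixed-length model we also require the mixing bound $\|P^\tau-\mathbf 1\pi^\top\|\le1/2$. The *tour asymmetry* of three words is
$$\omega(x,y,z)=H(x,y)+H(y,z)+H(z,x)-H(x,z)-H(z,y)-H(y,x).$$
It vanishes for reversible chains (Coppersmith et al., 1993).

Fix a base word $v$, put $U=V\setminus\{v\}$, and let $P_U$ be the restriction of $P$ to $U$. A classical formula (Aldous and Fill, 2002, Chapter 2) states that
$$G:=(I-P_U)^{-1}=K\operatorname{diag}(\pi_U),\qquad K(x,y)=H(x,v)+H(v,y)-H(x,y).$$
It gives $0\le K(x,y)\le K(y,y)\le\tau$ and $1/\pi_y\le\tau$. Since $v$ is arbitrary, the last bound holds for every word, so $n\le\tau$. Setting $S=K+K^\top$ and $b(x,y)=\omega(v,x,y)$, we have
$$K=\frac{S-b}{2},\qquad P_U=I-(K\operatorname{diag}(\pi_U))^{-1},\qquad P(v,y)=\frac{\pi_y-\sum_{x\in U}\pi_xP(x,y)}{\pi_v}\quad(y\in U).\tag{1}$$
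Column $v$ is then determined by the row sums.

**Lemma 2.1.** *Formula (1) maps $(\pi,S,b)$ to $P$ and $(\pi,S,-b)$ to $P^*$. Moreover:*

*(a) Entrywise errors of size $\xi\le1/(C\tau^3)$ in the input change the output by at most $C\tau^3\xi$.*

*(b) Suppose $P$ has positive entries. Every nearby triple consisting of a probability vector, a symmetric matrix and an antisymmetric matrix is the triple of a positive chain.*

*Proof.* Reversal transposes $K$, which proves the first claim. In (a), $G$ changes by $O(n\tau\xi)$. As $\|G^{-1}\|\le2$, so does its inverse. Dividing by $\pi_v$ costs another factor $\tau$. In (b), the output of (1) is positive by continuity. By construction it is stochastic and has the prescribed stationary distribution and matrix $G$. ∎

## 3. Surrogate Local Times

By Lemma 2.1, it suffices to learn $\pi$, $S$ and $\pm\omega$. This section recovers everything except the signs of $\omega$. Proofs not given in the text are in the appendix.

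**Definition 3.1.** Given a bag $N$, let $T_x$ be a sum of $N_x$ independent exponential variables of mean one, drawn independently for each word. The *surrogate local time* of $x$ is $\ell_x=T_x/\pi_x$.

This has the same law as giving every position in the document an exponential duration, but it requires no knowledge of the order.

### 3.1 Debiasing with surrogate local times

In a long document, all the $\ell_x$ are close to the document length. We remove this common part by setting $D_x=\ell_x-\ell_v$. For two or three random variables, let $\kappa$ denote the expected product of their centered versions. For $x,y\in U$ define
$$s(x,y)=\frac{\kappa(D_x,D_y)}k,\qquad r(x)=\frac{\kappa(D_x,\ell_v)}k,\qquad q(x,y)=\frac{\kappa(D_x,D_x,D_y)}k .$$

**Proposition 3.2.** *In the stop-token model, $S=s$, and for distinct $x,y\in U$,*
$$\omega(v,x,y)^2=s(x,y)^2+2s(x,x)s(x,y)+2s(x,x)r(y)+4s(x,y)r(x)-2q(x,y).\tag{2}$$
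*In the fixed-length model, both identities hold with additive error at most $\tau^C/k$.*

Varying $v$ gives the absolute value of every tour asymmetry. No structural assumption on $P$ has been used so far.

### 3.2 Centered estimates

Let $\widehat k$ be the average document length, and let $\widehat\pi$ be the sample mean of $T$ divided by $\widehat k$. Compute $\widehat s,\widehat r,\widehat q$ using $\widehat k$, $\widehat\pi$ and sample central moments. Let $\widehat\Omega(v,x,y)$ be the resulting right-hand side of (2).

Centering matters here for the same reason as in EasyLLP. At fixed length, a product of three raw counts typically fluctuates by $k^{5/2}$. A product of three centered counts fluctuates by only $k^{3/2}$, against a signal of order $k$.

**Theorem 3.3.** *Let $\eta\in(0,1)$ and $\lambda=\sqrt{n^3/(\eta m)}$. With probability at least $1-\eta$, for all base words,*
$$\|\widehat\pi-\pi\|_\infty+\|\widehat s-S\|_\infty\le\tau^C(\lambda+k^{-1/2}),\qquad \|\widehat\Omega-\omega^2\|_\infty\le\tau^C(\lambda\sqrt k+k^{-1/2}).$$
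*Each bound holds whenever its right-hand side is at most one. In the stop-token model the terms $k^{-1/2}$ are absent.*

## 4. Orienting the Tours

The signs of the tour asymmetries constrain one another. Call a function on $V^3$ a *curl* if it has the form $A(x,y)+A(y,z)+A(z,x)$ for an antisymmetric $A$. The function $\omega$ is the curl of $H-H^\top$.

**Definition 4.1.** A curl $\omega$ is *rigid* if $\pm\omega$ are the only curls with absolute value $|\omega|$. Its *margin* $\gamma$ is its $\|\cdot\|_\infty$ distance from the set of non-rigid curls, capped at one. We apply both terms to a chain through its tour asymmetry.

Some condition of this kind is unavoidable. A chain that always emits one fixed sentence of distinct words has the same bag whatever the order of the sentence. The next result, however, needs no condition at all.

**Theorem 4.2.** *There is an algorithm* ORIENT, *using $\operatorname{poly}(n)$ arithmetic operations, with the following property. Suppose it is given $\delta$ and nonnegative estimates within $\delta$ of the absolute values of a curl $\omega$. It returns a curl $\widehat\omega$ such that $|\widehat\omega|=|\bar\omega|$ for some curl $\bar\omega$ with $\|\bar\omega-\omega\|_\infty\le9n^2\delta$.*

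In particular, if $9n^2\delta<\gamma$, then $\widehat\omega=\pm\bar\omega$. To bound the margin, write
$$\Delta(x,x';z,z')=\omega(x,x',z)-\omega(x,x',z').$$

**Proposition 4.3.** *Let $n\ge4$ and $0<g\le1$. Suppose that:*

*(i) for every partition of $V$ into two sets of size at least two, $|\Delta(x,x';z,z')|\ge g$ for some $x,x'$ on one side and $z,z'$ on the other;*

*(ii) some four words have $|\Delta|\ge g$ for all three ways of pairing them.*

*Then $\gamma\ge g/2$. For every $n\ge3$, Lebesgue-almost every transition matrix has positive margin.*

The criterion asks for only one witness per partition, and does not require the transition probabilities to be positive.

## 5. Learning from Bags of Words

We can now assemble the learner.

> **Algorithm 1.** Input: $m$ bags and a tolerance $\delta$.
> 1. Draw the variables $T_x$, and compute $\widehat\pi$, $\widehat s$ and $\widehat\Omega$.
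> 2. Run ORIENT on $\sqrt{\max\{\widehat\Omega,0\}}$, using one ordering of each triple, to obtain $\widehat\omega$.
> 3. Fix any $v$ and return (1) evaluated at $(\widehat\pi,\widehat s,\widehat\omega(v,\cdot,\cdot))$.

After the variables $T_x$ are drawn, the algorithm takes $O(mn^3)+\operatorname{poly}(n)$ operations. If a stochastic output is required, projecting each row onto the simplex in $\ell_1$ at most doubles the error.

**Theorem 5.1.** *Let $P$ have margin at least $\gamma>0$, let $\varepsilon,\eta\in(0,1)$, and put $\Gamma=\tau/(\gamma\varepsilon)$. With $\delta=\gamma\varepsilon/(C\tau^5)$, Algorithm 1 achieves $d(\widehat P,P)\le\varepsilon$ with probability at least $1-\eta$:*

*(i) in the stop-token model, if $m\ge\Gamma^C/\eta$;*

*(ii) in the fixed-length model, if $k\ge\Gamma^C$ and $m\ge k\,\Gamma^C/\eta$.*

*If $P$ is known to be reversible, replace step 2 by $\widehat\omega=0$. Then one may take $\Gamma=\tau/\varepsilon$, and $m\ge\Gamma^C/\eta$ suffices in (ii) as well.*

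*Proof.* By Theorem 3.3, the errors in $\widehat\pi$ and $\widehat s$ are at most $\delta$, and the error in $\widehat\Omega$ is at most $\delta^2$. The input to ORIENT is therefore within $\delta$ of $|\omega|$. Since $9n^2\delta<\gamma$, its output is within $9n^2\delta$ of $\omega$ or $-\omega$. Lemma 2.1(a) gives the claim. The reversible case uses only the first bound of Theorem 3.3. ∎

A rigid chain can have margin zero. The dependence on $k$ is still linear in that case.

**Corollary 5.2.** *For every aperiodic rigid $P$ and all $\varepsilon,\eta\in(0,1)$, there are $\delta$, $k_0$ and $c_0$ such that Algorithm 1 achieves error $\varepsilon$ with probability $1-\eta$ from $c_0k$ bags of any fixed length $k\ge k_0$.*

*Proof.* By compactness, any sequence of curls whose absolute values converge to $|\omega|$ approaches $\{\omega,-\omega\}$. Hence the output in Theorem 4.2 is arbitrarily close to this set when $\delta$ is small. The preceding proof now applies. ∎

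**Comparison to ordered documents.** Ordered documents become more useful as they grow longer. Bags do not. Our bound is independent of $k$ for chains known to be reversible, and grows with $k$ otherwise. We show next that this growth is necessary.

## 6. Lower Bounds

In this section documents have fixed length $k$ and start from the stationary distribution.

**Theorem 6.1.** *Let $P$ and $P'$ be positive chains with the same $\pi$ and $S$. There is $c=c(P,P')>0$ such that every test that distinguishes them with probability $2/3$ needs at least $ck$ bags. If also $|\omega|=|\omega'|$, it needs at least $ck^2$ bags.*

When $P'\notin\{P,P^*\}$, a sufficiently accurate learner provides such a test.

**Corollary 6.2.** *Every positive $P$ has arbitrarily close alternatives $P'\notin\{P,P^*\}$ that require $\Omega(k)$ bags. Moreover, in some neighborhood of the uniform matrix $\mathbf 1\mathbf 1^\top/n$, rigid chains are learned from $O(k)$ bags, while every non-rigid chain has an alternative $P'\notin\{P,P^*\}$ that requires $\Omega(k^2)$.*

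*Proof.* For the first claim, perturb $b$ and apply Lemma 2.1(b). For the second, note that the uniform matrix has $\omega=0$. A nearby non-rigid chain therefore has a small curl $\omega'\ne\pm\omega$ with $|\omega'|=|\omega|$. Lemma 2.1(b), applied at the uniform matrix, realizes $\omega'$ with the same $\pi$ and $S$. Now use Theorem 6.1 and Corollary 5.2. ∎

The margin is continuous in $P$. The first claim therefore applies within the class covered by Theorem 5.1, whose factor $k$ is optimal.

## 7. Generalization to Short Bags

Theorem 5.1(ii) needs long documents in order to control boundary effects. Identifiability has no such restriction.

**Theorem 7.1.** *Consider stationary documents of fixed length $k\ge3$. For almost every $P$, the only irreducible chains with the same bag distribution are $P$ and $P^*$.*

Length three is the threshold. For $k=2$, the bag distribution depends only on the sums $\pi_xP(x,y)+\pi_yP(y,x)$, which do not change when a small circulation is added around a triangle.

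## 8. Conclusions

Bags of words determine almost every Markov chain up to reversal, and three centered moments suffice to find it efficiently. For long fixed-length documents, learning the direction of transitions costs a factor of exactly order $k$ in the number of bags.

Some questions remain. For fixed lengths below $\Gamma^C$ we prove identifiability but no polynomial sample bound. We do not determine the exact rate for non-rigid chains, and we do not treat higher-order or hidden Markov models.

## A. Proofs

### A.1 Proof of Proposition 3.2

We first bound the centered counts.

**Lemma A.1.** *In both models, $(\mathbb E|T_x-\mathbb ET_x|^6)^{1/6}\le C\tau\sqrt k$. With a stop token, $\mathbb E\ell_x=k\le\tau$. At fixed length, $|\mathbb E\ell_x-k|\le\tau$.*

*Proof.* With a stop token, the cycle formula gives $\mathbb EN_x=k\pi_x$, and $1/k$ is the stationary probability of that token. From every word, the next visit to the token takes at most $\tau$ steps in expectation. So the length exceeds $2\tau j$ with probability at most $2^{-j}$, which gives the moment bound.

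At fixed length, use the identity
$$1-\mathbb 1\{y=x\}/\pi_x=H(y,x)-\sum_zP(y,z)H(z,x).$$
Summing over $y=X_1,\dots,X_k$ expresses $k-N_x/\pi_x$ as $H(X_1,x)-H(X_{k+1},x)$ plus a martingale with $k$ increments bounded by $\tau$. Azuma's inequality controls this martingale. Given $N$, the difference $T_x-N_x$ is a sum of at most $k$ independent centered exponentials. ∎

For small $\varphi\in\mathbb C^U$, put $h=(I-K\operatorname{diag}\varphi)^{-1}\mathbf 1$ on $U$ and $h(v)=1$. Define
$$\psi(\varphi)=\sum_{x\in U}\varphi_xh(x)=\sum_x\varphi_x+\psi_2+\psi_3+\cdots,$$
where
$$\psi_2=\tfrac12\varphi^\top S\varphi,\qquad\psi_3=\sum_{x,y,z}\varphi_x\varphi_y\varphi_zK(x,y)K(y,z).\tag{3}$$
Set $\theta_x=\varphi_x/\pi_x$ on $U$ and $\theta_v=-\psi(\varphi)/\pi_v$.

On $U$ we have $h=\mathbf 1+G(\theta h)$, with the product taken entrywise. Applying $I-P_U$ gives $(I-P)h=\theta h$ on $U$. Both sides have $\pi$-mean zero, so the equation also holds at $v$. Thus
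$$Wh=h,\qquad W=\operatorname{diag}(1-\theta)^{-1}P.\tag{4}$$
Let
$$\Psi(\varphi)=\log\mathbb Ee^{\theta\cdot T}=\log\mathbb E\prod_t(1-\theta_{X_t})^{-1}.$$

*Stop token.* Call the token $o$, and let $W_0$ be $W$ with column $o$ set to zero. For small $\varphi$, the series $\sum_jW_0^j$ converges absolutely. By (4), $h=h(o)\sum_{j\ge0}W_0^jW(\cdot,o)$. The entry at $o$ reads $\mathbb Ee^{\theta\cdot T}=1$. Hence $\Psi=0$.

*Fixed length.* Let $\varphi$ be supported on at most two words, with $\|\varphi\|_\infty\le c/\tau^2$ for a small absolute constant $c$. Then $h-\mathbf 1$ and $\theta$ are $O(c/\tau)$ entrywise. The matrix $\widetilde W=\operatorname{diag}(h)^{-1}W\operatorname{diag}(h)$ has row sums one, and $\|\widetilde W-P\|=O(c/\tau)$. So $\|\widetilde W^j\|\le2$ for $j\le\tau$, and $B=\widetilde W^\tau$ satisfies $\|B-P^\tau\|\le1/4$.

It follows that $B$ preserves zero-sum row vectors and contracts their $\ell_1$ norm by a factor $3/4$. Applying this to the rows of $B-I$ gives $\|B^{j+1}-B^j\|\le3(3/4)^j$. Therefore $\|\widetilde W^k\|\le26$ for every $k$, and
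$$\mathbb Ee^{\theta\cdot T}=\mu^\top W^k\mathbf 1=\mu^\top h+\mu^\top\operatorname{diag}(h)\widetilde W^k(1/h-\mathbf 1)=1+O(c/\tau).$$
By Cauchy's estimates, the derivatives of $\Psi$ at zero in these two coordinates, up to order three, are $O(\tau^6)$.

*Comparing coefficients.* We have $\theta\cdot T=\varphi\cdot D-(\psi_2+\psi_3+\cdots)\ell_v$. The cumulant expansion gives
$$\partial_x\partial_y\Psi(0)=k\,s(x,y)-S(x,y)\,\mathbb E\ell_v,$$
and, for $x\ne y$,
$$\partial_x^2\partial_y\Psi(0)=k\big[q(x,y)-S(x,x)r(y)-2S(x,y)r(x)\big]-\big[S(x,x)S(x,y)+2K(x,y)K(y,x)\big]\mathbb E\ell_v .$$
Divide by $k$ and substitute into
$$\omega(v,x,y)^2=S(x,y)^2-4K(x,y)K(y,x).$$
With a stop token, this yields $S=s$ and (2). At fixed length, Lemma A.1 bounds $s$ and $r$ by $\tau^C$, so both errors are at most $\tau^C/k$. ∎

### A.2 Proof of Theorem 3.3

We may assume $\lambda\le1$. Apply Lemma A.1, Chebyshev's inequality and a union bound. With probability at least $1-\eta$, every sample mean of a product of $j\le3$ coordinates of $T-\mathbb ET$ has error at most $C\lambda(\tau\sqrt k)^j$, and $|\widehat k-k|\le C\lambda\tau$. Sample central moments are polynomials in these means and obey the same bounds.

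At fixed length, $\widehat k=k$. After division by $k$, second central moments have size $O(\tau^2)$ and error $O(\tau^2\lambda)$. Third central moments have size $O(\tau^3\sqrt k)$ and error $O(\tau^3\lambda\sqrt k)$. Also,
$$\|\widehat\pi-\pi\|_\infty\le C\tau(\lambda/\sqrt k+1/k),$$
so $\widehat\pi_x\ge1/(2\tau)$ under the condition of the theorem.

Each of $s,r,q$ is a sum of at most eight terms. Each term is a normalized central moment of $T$ times at most three factors $1/\pi_x$. The errors in $\widehat s$ and $\widehat r$ are therefore at most $\tau^C(\lambda+1/k)$, and the error in $\widehat q$ is at most $\tau^C(\lambda\sqrt k+k^{-1/2})$. Proposition 3.2 completes this case.

With a stop token, $1\le k\le\tau$ and $\mathbb ET=k\pi$ exactly. The same calculation bounds every error by $\tau^C\lambda$. ∎

### A.3 Proof of Theorem 4.2

Fix $v$. Curls correspond one-to-one to antisymmetric functions $b=\omega(v,\cdot,\cdot)$ on $U$, since $\omega(x,y,z)=b(x,y)+b(y,z)+b(z,x)$. Knowing $|\omega|$ means knowing the *profile* of $b$: its absolute values on pairs, and the absolute values of its sums around triangles. A *solution* on $X\subseteq U$ is an antisymmetric function on $X$ with the same profile as $b$ there.

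We first remove the noise.

**Lemma A.2.** *From nonnegative estimates $w$ within $\delta$ of the profile of $b$, one can compute in polynomial time the exact profile of some antisymmetric $\bar b$ with $\|\bar b-b\|_\infty\le3n^2\delta$.*

*Proof.* Sort the pair estimates together with $0$, and cut the list at each gap larger than $4\delta$. Replace each estimate $w(x,y)$ by the smallest member $\bar w(x,y)$ of its group. Put $\bar b=\operatorname{sign}(b)\bar w$. The error bound follows, and $\bar w(x,y)=0$ whenever $b(x,y)=0$.

Consider a triangle, and let $e_1,e_2,e_3$ be its three pair estimates with their true signs around the triangle, assigning either sign where $b=0$. Then $|e_1+e_2+e_3|$ is within $4\delta$ of the triangle's estimate. Choose any sign pattern with this property.

Let $E_+$ and $E_-$ be the sums of the $e_i$ on which the chosen pattern is right and wrong. Then
$$2\min\{|E_+|,|E_-|\}=\big||E_++E_-|-|E_+-E_-|\big|\le8\delta .$$
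If neither sum is empty, each has one or two terms, and the smaller one becomes zero after rounding. Indeed, either its terms all have magnitude at most $4\delta$, or they have opposite signs and magnitudes in the same group. In every case, applying the chosen signs to $\bar w$ gives the absolute triangle sum of $\bar b$. ∎

It remains to find a solution from an exact profile. A set $M\subseteq X$ is a *module* of $b$ on $X$ if $b(z,\cdot)$ is constant on $M$ for every $z\in X\setminus M$. We say $b$ is *prime* on $X$ if $|X|\ge3$ and there is no module with $2\le|M|<|X|$. We use the following result, which holds for arbitrary edge-labeled complete digraphs.

**Fact A.3** (Ehrenfeucht and Rozenberg, 1990). *If $b$ is prime on $M$, it is prime on some subset of size three or four. If it is also prime on $X\subsetneq M$, then it is prime on some $X'$ with $X\subsetneq X'\subseteq M$ and $|X'\setminus X|\le2$.*

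**Lemma A.4.** *Let $b$ be prime on $X$ and on $X'\supset X$, where $|X'\setminus X|\le2$. A solution $b'$ on $X'$ that agrees with $b$ on $X$ equals $b$ on $X'$.*

*Proof.* Color each pair with $b\ne0$ red if $b'=b$ there, and blue if $b'=-b$. In a triangle, let $E_+$ and $E_-$ be the sums of $b$ over its red and blue sides. Equality of profiles gives $E_+E_-=0$. Hence:

$(\ast)$ *If a triangle contains both colors, all its sides are colored. If $z$ is the vertex shared by the two sides of equal color, then $b(z,\cdot)$ takes the same value on the other two vertices.*

By $(\ast)$, every connected component of the red graph or of the blue graph is a module on $X'$. The nonzero pairs in $X$ are red, and they connect $X$ because $b$ is prime on $X$. So the red graph is connected on $X'$. Suppose there is a blue pair. Then the blue graph is connected on $X'$ too.

For $z\in X'\setminus X$, let $B_z$ be the set of its blue neighbors in $X$. Take $x\in B_z$ and $y\in X\setminus B_z$. By $(\ast)$, the pairs $yx$ and $yz$ are both zero or both red, and
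$$b(y,x)=b(y,z).\tag{5}$$
Thus $B_z$ is a module on $X$, so $B_z=X$ or $|B_z|\le1$.

Every vertex of $X$ has a blue neighbor, and $|X|\ge3$. Some $z$ therefore has $B_z=X$. Applying $(\ast)$ along the red pairs of $X$ shows that $b(z,\cdot)$ is constant on $X$.

Since the red graph is connected, there is a second new vertex $z'$ joined in red both to $z$ and to some vertex of $X$. Hence $|B_{z'}|\le1$. For $y\in X\setminus B_{z'}$, applying $(\ast)$ to $\{z,z',y\}$ gives $b(z',y)=b(z',z)$.

If $B_{z'}$ is empty, then $X$ is a module on $X'$. If $B_{z'}=\{x\}$, then (5), applied to $z'$, makes $X\setminus\{x\}$ a module on $X$. Both cases contradict primality. ∎

**The algorithm.** The case $|U|\le2$ is immediate. Otherwise, build a list of *candidates*, each consisting of a set and a solution on it. First include every pair, with either sign.

Next, start from each prime solution on each set $X$ of size three or four. For every $X'$ obtained by adding one or two vertices, find one extension of the current solution, if any exists. If some extension found is prime, move to it and repeat. When none is, add the current set and solution to the list.

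These steps take polynomial time. Once we try both signs for the pair of new vertices, each triangle contains at most two unknown signs, so finding an extension is a 2-SAT problem. To test primality, compute the smallest module containing each pair by repeatedly adding vertices that violate the definition.

Call $M$ *contractible* if, for all $x,x'\in M$ and $z,z'\in U\setminus M$,
$$|b(x,z)|=|b(x',z)|,\qquad|\omega(x,z,z')|=|\omega(x',z,z')|,\qquad|\omega(x,x',z)|=|b(x,x')|.$$
This can be checked from the profile. Choose a contractible candidate $M$ and a vertex $x_0\in M$, and solve recursively on $(U\setminus M)\cup\{x_0\}$. Keep the candidate's solution inside $M$, and give every vertex of $M$ the values of $x_0$ toward the outside. The three conditions make the result a solution on $U$. Each recursive call has fewer vertices.

**A contractible candidate exists.** Let $M$ be a minimal module of $b$ on $U$ with at least two elements, possibly $U$ itself. Every module is contractible, so it suffices to show that $M$ is listed. This is clear if $|M|=2$. Otherwise $b$ is prime on $M$, since a module on $M$ is also a module on $U$.

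By Fact A.3, one of the runs starts from $b$ restricted to a subset $X$ of $M$. Suppose that run moves to a prime solution $b'$ on $X'$. Lemma A.4, with $b$ and $b'$ exchanged, shows that $b'=b$ on $X'$. Moreover, $M\cap X'$ is a module on $X'$ with at least three elements, so $X'\subseteq M$.

The run therefore stays inside $M$ and agrees with $b$. It cannot stop at $X\ne M$, because Fact A.3 supplies a prime extension and Lemma A.4 shows that it is the only extension to that set. So the run ends at $M$.

ORIENT applies Lemma A.2, runs this algorithm, and returns the curl of the solution. The curl $\bar\omega$ of $\bar b$ is within $9n^2\delta$ of $\omega$. ∎

### A.4 Proof of Proposition 4.3

Take any curl at distance less than $g/2$ from $\omega$. The witnesses in (i) and (ii) remain nonzero for it. Choose $v$ among the four words in (ii), and let $b$ represent this curl. Then
$$\Delta(x,x';z,v)=b(z,x)-b(z,x'),\qquad\Delta(x,x';z,z')=\Delta(x,x';z,v)-\Delta(x,x';z',v).$$
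Exchanging the two pairs only changes the sign of $\Delta$. So (i) makes $b$ prime on $U$, and (ii) makes it prime on the other three of the four words.

By $(\ast)$, any solution agrees with $b$ or $-b$ on that triple. Fact A.3 and Lemma A.4 extend the agreement to all of $U$. The curl is thus rigid, and $\gamma\ge g/2$.

For four distinct words, $\Delta$ is a rational function of $P$. Lemma 2.1(b) shows that it is not identically zero, so it is nonzero almost everywhere. For $n=3$, every curl is rigid. ∎

### A.5 Proof of Theorem 6.1

Put $j=2$ under the first hypothesis and $j=3$ under the second. Constants in this proof may depend on $P$ and $P'$, and it suffices to consider large $k$. For $\zeta$ near zero, let $\Lambda(\zeta)$ be the logarithm of the leading eigenvalue of $\operatorname{diag}(e^\zeta)P$. Primes denote the corresponding objects for $P'$.

**Step 1: $\Lambda-\Lambda'=O(|\zeta|^{j+1})$.** By (3), $\psi_2$ depends only on $S$. On substituting $K=(S-b)/2$ in $\psi_3$, the terms linear in $b$ cancel under the exchange of $x$ and $z$. The quadratic terms depend only on $|\omega|$, because
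$$2\big[b(x,y)b(y,z)+b(y,z)b(z,x)+b(z,x)b(x,y)\big]=\omega(x,y,z)^2-b(x,y)^2-b(y,z)^2-b(z,x)^2 .$$
Thus $\psi-\psi'=O(|\varphi|^{j+1})$.

Since $\partial_v\Lambda(0)=\pi_v>0$, the zero set of $\Lambda$ near the origin is a graph over the coordinates in $U$. By (4), this graph is given by $e^{-\zeta}=1-\theta(\varphi)$. The zero sets of $\Lambda$ and $\Lambda'$ therefore agree to order $j$.

Both functions increase by $t$ when $t\mathbf 1$ is added to $\zeta$. Hence
$$\Lambda'(\zeta)-\Lambda(\zeta)=\Lambda'\big(\zeta-\Lambda(\zeta)\mathbf 1\big).$$
The argument on the right has size $O(|\zeta|)$ and lies in the zero set of $\Lambda$. This proves the claim.

**Step 2: comparing the probabilities of a bag.** We use Nagaev's (1957) spectral method. Identify a bag with its coordinates in $U$, and set $\zeta_v=0$. Near zero,
$$F(\zeta):=\mathbb Ee^{\zeta\cdot N}=a(\zeta)e^{k\Lambda(\zeta)}+O(\rho^k),$$
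where $a$ is analytic and $\rho<1$. Stationarity gives $\mathbb EN=k\pi_U$ for all $k$, so $a(\zeta)=1+O(|\zeta|^2)$.

Positivity of $P$ has two standard consequences. First, $\nabla^2\Lambda(0)$ is positive definite on these coordinates. Second, by Wielandt's theorem, $\operatorname{diag}(e^{it})P$ has spectral radius below one for every nonzero $t$ on the torus. This bound is uniform away from $t=0$ and persists under small real tilts.

Let $p(N)$ be the probability of a bag $N=k\pi_U+\sqrt k\,u$ with $|u|\le\log k$. Choose a real vector $\sigma$ with $k\nabla\Lambda(\sigma)=N$. Then $|\sigma|=O(|u|/\sqrt k)$, and
$$E:=e^{k\Lambda(\sigma)-\sigma\cdot N}\ge e^{-O(\log^2k)}.$$
Fourier inversion, with normalized measure on the torus, gives
$$p(N)=\int F(\sigma+it)\,e^{-(\sigma+it)\cdot N}\,dt,$$
and likewise for $p'$ with the same $\sigma$.

For small $t$ we have $\operatorname{Re}\Lambda(\sigma+it)\le\Lambda(\sigma)-c|t|^2$. The same holds for $\Lambda'$, and $k|\Lambda'(\sigma)-\Lambda(\sigma)|=o(1)$. Together with the spectral radius bound, this shows that the region $|t|>k^{-2/5}$ contributes $O(Ee^{-ck^{1/5}})$ to either integral. The remainder $O(\rho^k)$ contributes no more, since $|\sigma\cdot N|=O(\sqrt k\log k)$.

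On the remaining region, the integrand for $p$ equals
$$(1+o(1))\,E\exp\!\big(-k\,t^\top\nabla^2\Lambda(\sigma)t/2\big).$$
Hence $p(N)=\Theta(Ek^{-(n-1)/2})$. By Step 1, the two integrands there have ratio $1+O(k|\zeta|^{j+1}+|\zeta|^2)$, where $\zeta=\sigma+it$. Integrating, and using $j\le3$, yields
$$|p'(N)-p(N)|=O\big(p(N)(1+|u|)^{j+1}k^{-(j-1)/2}\big).$$

**Step 3: summing over bags.** By the martingale in Lemma A.1, $u$ has uniformly sub-Gaussian tails under both chains. Therefore
$$\sum_N\Big(\sqrt{p(N)}-\sqrt{p'(N)}\Big)^2\le\sum_{|u|\le\log k}\frac{(p(N)-p'(N))^2}{p(N)}+O(k^{-2})=O(k^{-(j-1)}).$$
Squared Hellinger distance is subadditive over independent bags. A test that succeeds with probability $2/3$ thus needs $\Omega(k^{j-1})$ of them. ∎

### A.6 Proof of Theorem 7.1

We may assume that $P$ is positive. Write $f_{xy}=P(x,y)/\pi_y=g_{xy}+a_{xy}$, with $g$ symmetric and $a$ antisymmetric. Reversal changes the sign of $a$.

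The mean bag determines $\pi$. The bag $x^k$ has probability $\pi_xP(x,x)^{k-1}$, which determines $f_{xx}$. Summing over the position of $y$, the bag $x^{k-1}y$ has probability
$$\pi_x\pi_yP(x,x)^{k-2}\Big[f_{xy}+f_{yx}+(k-2)\frac{f_{xy}f_{yx}}{f_{xx}}\Big].$$
For almost every $P$, the values $f_{xx}$ are distinct. This formula and its counterpart for $y^{k-1}x$ then determine $f_{xy}+f_{yx}$ and $f_{xy}f_{yx}$. Hence they determine $g_{xy}$ and $|a_{xy}|$.

Now consider the bag $x^{k-2}yz$. The orderings in which $y$ and $z$ are nonadjacent, and are not both at the ends, have a total probability that is already known. The other orderings contribute $\pi_x\pi_y\pi_zP(x,x)^{k-3}$ times
$$\sum_{(u_1,u_2,u_3)}f_{u_1u_2}f_{u_2u_3}+\frac{k-3}{f_{xx}}\big(f_{xy}f_{yz}f_{zx}+f_{xz}f_{zy}f_{yx}\big),$$
where the sum is over the six orderings of $x,y,z$. Subtracting the terms that involve only $g$ determines
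$$c_{xy}\,a_{yz}a_{zx}+c_{yz}\,a_{zx}a_{xy}+c_{zx}\,a_{xy}a_{yz},\qquad c_{uu'}=1+(k-3)\frac{g_{uu'}}{f_{xx}}>0.\tag{6}$$

The change in (6) caused by flipping one of its three signs is a rational function of $P$. It is nonzero at the uniform chain perturbed by a small circulation around $x,y,z$, and so it is nonzero almost everywhere. Flipping two signs has the same effect as flipping the third.

For almost every $P$, then, all $a_{xy}$ with $x\ne y$ are nonzero, and the signs on each triangle are determined up to a common flip. Any two pairs are joined by a sequence of triangles sharing sides. Thus $a$ is determined up to one global sign, and the chain is $P$ or $P^*$. ∎
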